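# SYMMETRIC ERROR ESTIMATES UNIFORM IN THE PENALTY PARAMETER FOR DISCONTINUOUS GALERKIN APPROXIMATIONS OF STOKES OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed velocity tracking for the evolutionary Stokes equations on a bounded Lipschitz domain. The discretization uses conforming mixed finite elements and discontinuous Galerkin time stepping of degree $k$ on an arbitrary partition. For unconstrained controls with penalty parameter $\alpha$, we prove an estimate of Céa type for the state and for $\alpha^{1/2}$ times the control, in the energy norm supplemented by nodal terms. Its constant is $C(k)\kappa_h$, where $\kappa_h$ is the $\mathbf H^1$ stability constant of the discrete Leray projection. In particular, it is independent of $\alpha$. The pressure need not be square integrable, and no relation between $\alpha$ and the discretization parameters is imposed. In the unweighted estimate of Chrysafinos and Karatzas, the factor $\alpha^{-3/2}$ is thereby replaced by $\alpha^{-1/2}$, which is sharp. For closed convex control constraints, the state estimate holds with an additional factor $\alpha^{-1/4}$, which is sharp in that class.

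**Keywords:** Discontinuous Galerkin Time Stepping, Stokes Equations, Velocity Tracking, Quasi-Optimality, Parameter-Robust Estimates.

**Mathematics Subject Classification:** 65M60, 65M15, 49M25.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain, and let $\alpha,\nu>0$. Given a target $y_d$, the velocity tracking problem consists in minimizing

$$J(y,g)=\frac12\int_0^T\|y-y_d\|^2_{\mathbf L^2(\Omega)}dt+\frac\alpha2\int_0^T\|g\|^2_{\mathbf L^2(\Omega)}dt \tag{1.1}$$

over controls $g$ and velocities $y$ related by

$$\begin{cases}y_t-\nu\Delta y+\nabla p=f+g,\quad \operatorname{div}y=0&\text{in }(0,T)\times\Omega,\\ y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0&\text{in }\Omega.\end{cases} \tag{1.2}$$

Chrysafinos and Karatzas [3, Theorem 4.8] proved an almost symmetric estimate for discontinuous Galerkin (dG) approximations of the unconstrained problem. They bound the state and adjoint errors in $L^\infty[0,T;\mathbf L^2]\cap L^2[0,T;\mathbf H^1]$ by $C\alpha^{-3/2}$ times the errors of local dG projections and of pressure approximations. Their setting has quasi-uniform partitions and $\mathbf H^2$ regularity. It also assumes $p\in L^2[0,T;L^2_0]$, which rough initial data do not guarantee. Since $\alpha$ is small in applications, the growth of the constant is a serious loss.

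Our main result, Theorem 4.7, removes this growth. For unconstrained controls it reads

$$\|\text{state error}\|+\alpha^{1/2}\|\text{control error}\|\le C(k)\,\kappa_h\big(\|\text{best approx. of state}\|+\alpha^{1/2}\|\text{best approx. of control}\|+\text{pressure terms}\big).$$

The weights are those of the functional (1.1). The same velocity norms appear on both sides, and they dominate the energy norm. Each approximation term is bounded by its counterpart in [3]. The number $\kappa_h$ is bounded for standard elements on quasi-uniform meshes (Remark 3.1), and $C(k)$ depends only on the degree in time. The estimate holds for every time partition and for all data in the energy class.

Two ideas lead to this result. First, perturbations of the discrete optimality system decay exponentially in time, in a distance adapted to both $\alpha$ and the partition. This controls the coupling terms in $L^\infty[0,T;\mathbf L^2]$ with no power of $\alpha$ and no logarithm. Second, the scheme responds only to integrals of the pressure over the diffusion time of the spatial mesh. These integrals exist for all finite energy solutions.

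For standard elements we deduce convergence for all such data, with no coupling between the time step $\tau$ and the mesh size $h$. Under $\mathbf H^2$ regularity, and for targets in the parabolic energy space, we obtain the $L^2$ rate $h+\tau^{1/2}$ for rough initial data, uniformly in $\alpha$.

Uniformity in $\alpha$ does not extend to all control constraints. For closed convex admissible sets we prove the state estimate with a factor $\alpha^{-1/4}$, and we show that this exponent cannot be lowered in that class. We do not determine the best exponent for box constraints.

### 1.1. Related results

Error estimates for velocity tracking are given in [2, 6], and for dG approximations of parabolic control problems in [15]. For the uncontrolled Stokes equations, estimates in terms of projection errors were proved in [4] in the energy norm, in [1] in $L^\infty[0,T;\mathbf L^2]$ with a logarithmic factor, and in [14] in $L^2[0,T;\mathbf L^2]$ and $L^2[0,T;\mathbf H^1]$. Quasi-optimality of dG time stepping in mesh-dependent norms is studied in [16]. Tantardini and Veeser [18] showed that $H^1$ stability of the $L^2$ projection characterizes quasi-optimality of spatial semidiscretizations. The number $\kappa_h$ plays the same role here.

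The closest work on the dependence on $\alpha$ is that of Gaspoz, Kreuzer, Veeser and Wollner [7], from which we take the scaling of the adjoint by $\alpha^{-1/2}$. For conforming discretizations of abstract problems, they obtain a constant of order $\alpha^{-1/2}$ in the scaled norm. In their elliptic model problem it stays bounded if $h=O(\alpha^{1/2})$. They leave open whether the growth can be reduced [7, Remark 3.4]. Their framework allows general control and observation operators, whereas we use that both act on the whole domain.

For elliptic problems, $\alpha$-independent bounds are known in norms that contain an additional $L^2$ term with weight $\alpha^{-1/4}$; see [7, Remark 3.3] and [10, 17]. In the energy norm alone, such bounds leave a factor $\alpha^{-1/4}$. Robust estimates for parabolic problems with energy regularization, which is a different functional, are given in [13].

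Our decay estimate uses the conjugation argument of Combes and Thomas [5]. Grüne, Schaller and Schiela [11] applied exponential scaling to time-discrete parabolic optimality systems to obtain bounds uniform in the horizon. Splittings of the pressure into an integrable part and a time derivative are familiar from existence theory [22].

## 2. Background

### 2.1. Notation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$ and $\mathbf L^2(\Omega)$, and $c_\Omega$ for the Poincaré constant. Let $\mathbf V=\{v\in\mathbf H^1_0:\operatorname{div}v=0\}$, let $\mathbf W$ be its closure in $\mathbf L^2$, and let $L^2_0$ consist of the functions of mean zero. Set

$$a(u,v)=\nu(\nabla u,\nabla v),\qquad |v|_a=a(v,v)^{1/2},\qquad b(v,q)=-(q,\operatorname{div}v).$$

Then $|b(v,q)|\le\nu^{-1/2}|v|_a\|q\|$ for $v\in\mathbf H_0^1$. For functions of space and time, $(\cdot,\cdot)_0$ and $\|\cdot\|_0$ refer to $L^2((0,T)\times\Omega)$, and

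$$\|v\|_1^2=\int_0^T|v|_a^2\,dt,\qquad \|v\|_\infty=\operatorname*{ess\,sup}_t\|v(t)\|,\qquad\|v\|_W^2=\|v\|_\infty^2+\|v\|_1^2 .$$

Up to constants depending on $\nu$ and $\Omega$, $\|\cdot\|_W$ is the norm used in [3]. We put $X=L^2[0,T;\mathbf V]\cap H^1[0,T;\mathbf V^*]\subset C[0,T;\mathbf W]$.

Let $\mathcal D$ be the space of distributional time derivatives of functions in $C[0,T;L_0^2]$. For $q\in\mathcal D$, the symbol $\int_s^tq$ denotes the increment of a primitive.

### 2.2. The continuous control problem

Throughout the paper,

$$y_0\in\mathbf W,\qquad f\in L^2[0,T;\mathbf H^{-1}],\qquad y_d\in L^2[0,T;\mathbf L^2].$$

For each $g\in L^2[0,T;\mathbf L^2]$ there is a unique pair $(y,p)\in X\times\mathcal D$ with $y(0)=y_0$ and

$$(y(t)-y(s),v)+\int_s^ta(y,v)+b\Big(v,\int_s^tp\Big)=\int_s^t\langle f+g,v\rangle \tag{2.1}$$

for all $s<t$ and $v\in\mathbf H_0^1$; see [19, Chapter III, §1].

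The admissible set $\mathcal A_{ad}$ is a nonempty closed convex subset of $L^2[0,T;\mathbf L^2]$. The problem is called *unconstrained* if $\mathcal A_{ad}$ is the whole space. By strict convexity there is a unique optimal control. From now on, $g$, $y$ and $p$ denote this control, its state and its pressure.

### 2.3. The optimality system

Optimality is characterized as follows [21]. The adjoint pair $(\mu,\phi)\in X\times\mathcal D$ satisfies $\mu(T)=0$ and

$$(\mu(s)-\mu(t),v)+\int_s^ta(\mu,v)+b\Big(v,\int_s^t\phi\Big)=\int_s^t(y-y_d,v) \tag{2.2}$$

for all $s<t$ and $v\in\mathbf H^1_0$, and

$$(\alpha g+\mu,u-g)_0\ge0\qquad\forall u\in\mathcal A_{ad}. \tag{2.3}$$

In the unconstrained case, $g=-\mu/\alpha$.

## 3. The discrete optimal control problem

### 3.1. Preliminaries

Let $\mathbf Y_h\subset\mathbf H_0^1$ and $Q_h\subset L_0^2$ be finite dimensional spaces such that

$$\mathbf U_h=\{v\in\mathbf Y_h:b(v,q)=0\ \ \forall q\in Q_h\}\neq\{0\}.$$

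Let $P_h$ and $R_h$ be the $L^2$ projections onto $\mathbf U_h$ and $Q_h$. Define $A_h:\mathbf U_h\to\mathbf U_h$ by $(A_hu,v)=a(u,v)$, and let $\lambda_h$ be its largest eigenvalue. Set

$$\kappa_h=\sup_{0\ne v\in\mathbf V+\mathbf U_h}\frac{|P_hv|_a}{|v|_a}\ \ge1 .$$

The symmetric estimates need no further hypothesis. For statements about convergence we use the following conditions, with constants independent of $h\le1$.

- **(A1)** $\|q-R_hq\|\le Ch\|q\|_{H^1}$ for $q\in H^1\cap L_0^2$.
- **(A2)** $\lambda_h\le C\nu h^{-2}$.
- **(A3)** $\inf_{v_h\in\mathbf U_h}(\|v-v_h\|+h\|\nabla v_h\|)\le Ch\|\nabla v\|$ for $v\in\mathbf V+\mathbf U_h$. Moreover, $\inf_{v_h\in\mathbf U_h}|v-v_h|_a\to0$ as $h\to0$ for each $v\in\mathbf V$.

**Remark 3.1.** Conditions (A2) and (A3) give $\kappa_h\le C$, because $|P_hv|_a\le|v_h|_a+\lambda_h^{1/2}\|v-v_h\|$. For the usual inf-sup stable pairs on quasi-uniform meshes, (A1) and (A2) are standard. Condition (A3) holds under $\mathbf H^2$ regularity, with $v_h$ the Stokes projection [9, 14]. It also holds if the pair has a Fortin operator with first order $\mathbf L^2$ accuracy, as the MINI element does on any Lipschitz polytope.

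Let $0=t^0<\dots<t^N=T$ be any partition, with $I_n=(t^{n-1},t^n)$, $\tau_n=|I_n|$ and $\tau=\max_n\tau_n$. For $k\ge0$ set

$$\mathcal U_h=\{v:\ v|_{I_n}\in\mathcal P_k[I_n;\mathbf U_h],\ n=1,\dots,N\}.$$

The $(\cdot,\cdot)_0$-orthogonal projection onto $\mathcal U_h$ is denoted by $\Pi$. One-sided limits at $t^n$ are written $v^n_\pm$, with the convention $v^0_-=v^N_+=0$. The jumps are $[v]^n=v_+^n-v_-^n$ for $0\le n\le N$.

For a polynomial $v$ of degree at most $k$ and any Hilbert norm $|\cdot|$, a Legendre expansion gives

$$\tau_n\sup_{I_n}|v|^2\le(k+1)^2\int_{I_n}|v|^2dt. \tag{3.1}$$

*From here up to and including Remark 4.8, $C$ denotes constants that depend only on $k$.*

### 3.2. The fully-discrete optimal control problem

For piecewise continuous $u$ and $v\in\mathcal U_h$, define

$$D^-(u,v)=-\sum_{n=1}^N\Big(\int_{I_n}(u,v_t)dt+(u_-^n,[v]^n)\Big),\qquad D^+(u,v)=\sum_{n=1}^N\Big(\int_{I_n}(u,v_t)dt+(u_+^{n-1},[v]^{n-1})\Big).$$

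Time reversal exchanges these forms. For $u,v\in\mathcal U_h$, integration by parts gives $D^-(u,v)=D^+(v,u)$. The dG form $B(u,v)=D^-(u,v)+\int_0^Ta(u,v)dt$ satisfies

$$B(v,v)=\|v\|_1^2+\frac12\sum_{n=0}^N\|[v]^n\|^2. \tag{3.2}$$

The discrete problem is to minimize $J(y_h,g_h)$ over $g_h\in\mathcal A_{ad}$ and $y_h\in\mathcal U_h$ subject to

$$B(y_h,v)=(y_0,v_+^0)+\int_0^T\langle f+g_h,v\rangle dt\qquad\forall v\in\mathcal U_h. \tag{3.3}$$

This is the scheme of [3], with the variational discretization [12] of the control.

### 3.3. The discrete optimality system

The unique discrete optimal pair, again denoted by $(y_h,g_h)$, is characterized by (3.3) and the existence of $\mu_h\in\mathcal U_h$ with

$$B(v,\mu_h)=(y_h-y_d,v)_0\quad\forall v\in\mathcal U_h,\qquad(\alpha g_h+\mu_h,u-g_h)_0\ge0\quad\forall u\in\mathcal A_{ad}. \tag{3.4}$$

Without constraints, $g_h=-\mu_h/\alpha\in\mathcal U_h$. Discretizing the control as in [3] therefore gives the same solution.

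The error analysis rests on the following system. Given $\sigma\ge0$ and linear functionals $\ell_1,\ell_2$, find $\xi,\zeta\in\mathcal U_h$ such that

$$B(\xi,v)+\sigma(\zeta,v)_0=\ell_1(v),\qquad B(v,\zeta)-\sigma(\xi,v)_0=\ell_2(v)\qquad\forall v\in\mathcal U_h. \tag{3.5}$$

With it we associate

$$\mathcal N_n(v)^2=\int_{I_n}\big(|v|_a^2+\sigma\|v\|^2\big)dt+\|[v]^{n-1}\|^2+\|[v]^n\|^2,\qquad\mathcal N(v)^2=\sum_{n=1}^N\mathcal N_n(v)^2 .$$

**Lemma 3.2.** *System (3.5) is uniquely solvable. If $|\ell_i(v)|\le M\mathcal N(v)$ for $i=1,2$ and all $v\in\mathcal U_h$, then*

$$\mathcal N(\xi)+\mathcal N(\zeta)+\|\xi\|_\infty+\|\zeta\|_\infty\le CM.$$

*Proof.* Test the first equation with $\xi+\zeta$ and the second with $\zeta-\xi$, and add:

$$B(\xi,\xi)+B(\zeta,\zeta)+\sigma\|\xi\|_0^2+\sigma\|\zeta\|_0^2=\ell_1(\xi+\zeta)+\ell_2(\zeta-\xi).$$

By (3.2), the left side is at least $\frac14(\mathcal N(\xi)^2+\mathcal N(\zeta)^2)$. This proves unique solvability and $\mathcal N(\xi)+\mathcal N(\zeta)\le CM$. The first equation now gives

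$$|B(\xi,v)|\le CM\mathcal N(v)\qquad\forall v\in\mathcal U_h. \tag{3.6}$$

Take $v=\xi\mathbf 1_{(0,t^m)}$. Then $B(\xi,v)=B(v,v)\ge\frac12\|\xi_-^m\|^2$ and $\mathcal N(v)\le\mathcal N(\xi)+\sqrt2\|\xi^m_-\|$. Hence $\|\xi_-^m\|\le CM$.

Next take $v=(t-t^{m-1})\xi_t\mathbf 1_{I_m}$, as in [20], and put $S^2=\int_{I_m}(t-t^{m-1})\|\xi_t\|^2dt$. Since $v^{m-1}_+=0$, we have $B(\xi,v)=S^2+\int_{I_m}a(\xi,v)dt$. Scaling and equivalence of norms on polynomials give

$$\sup_{I_m}\|v\|+\sup_{I_m}\|\xi-\xi^m_-\|\le CS,\qquad\int_{I_m}|v|^2dt\le C\int_{I_m}|\xi|^2dt,$$

the latter for every Hilbert norm $|\cdot|$. Thus $\mathcal N(v)\le C(M+S)$, and (3.6) yields $S^2\le CM(M+S)$. Therefore $\sup_{I_m}\|\xi\|\le CM$. The bound for $\zeta$ follows by time reversal. ∎

## 4. Symmetric error estimates

We first specify the norms. Let $\mathcal Z$ be the space of $v\in L^2[0,T;\mathbf V+\mathbf U_h]$ that are uniformly continuous on each $I_n$ with values in $\mathbf L^2$. It contains $X+\mathcal U_h$.

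**Definition 4.1.** (1) For $w\in\mathbf L^2$ and $v\in\mathcal Z$, set

$$|w|_n^2=\min_{c\in\mathbf V+\mathbf U_h}\big(\|P_h(w-c)\|^2+\tau_n|c|_a^2\big),$$

$$\|v\|_-^2=\|v\|_W^2+\sum_{n=1}^N|v_-^n|_n^2,\qquad\|v\|_+^2=\|v\|_W^2+\sum_{n=1}^N|v_+^{n-1}|_n^2 .$$

(2) Divide $[0,T]$ into $\lceil T\lambda_h\rceil$ closed intervals $K_j$ of equal length $\theta$, so that $\lambda_h\le\theta^{-1}\le\lambda_h+T^{-1}$. For $q\in\mathcal D$, set

$$\|q\|_*^2=\frac1\theta\sum_j\max_{s,t\in K_j}\Big\|\int_s^tq\,\Big\|^2 .$$

(3) The best approximation errors are

$$\mathcal E_y=\inf_{v\in\mathcal U_h}\|y-v\|_-+\nu^{-1/2}\|p-R_hp\|_*,\qquad\mathcal E_\mu=\inf_{v\in\mathcal U_h}\|\mu-v\|_++\nu^{-1/2}\|\phi-R_h\phi\|_* .$$

The nodal terms account for the point values in $D^\mp$. We have $|w|_n\le\|P_hw\|$, and $|w|_n^2\le\tau_n|w|_a^2$ for $w\in\mathbf V+\mathbf U_h$. By (3.1),

$$\|v\|_\pm\le C\|v\|_W\qquad\forall v\in\mathcal U_h. \tag{4.1}$$

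Let $e_p$ and $r_p$ be the errors of the local dG projections of $y$ and $\mu$ in [3]. These projections match $P_hy$ at the right endpoints and $P_h\mu$ at the left endpoints of the intervals. Hence $\|e_p\|_-=\|e_p\|_W$ and $\|r_p\|_+=\|r_p\|_W$. Also $\|q\|_*\le\|q\|_0$, by the Cauchy–Schwarz inequality. Consequently, whenever the right sides are finite,

$$\mathcal E_y\le\|e_p\|_W+\nu^{-1/2}\|p-q_h\|_0,\qquad\mathcal E_\mu\le\|r_p\|_W+\nu^{-1/2}\|\phi-\tilde q_h\|_0 \tag{4.2}$$

for all $q_h,\tilde q_h\in L^2[0,T;Q_h]$.

### 4.1. The fully-discrete projection

Define $\hat y,\hat\mu\in\mathcal U_h$ by

$$B(\hat y,v)=(y_0,v^0_+)+\int_0^T\langle f+g,v\rangle dt,\qquad B(v,\hat\mu)=(y-y_d,v)_0\qquad\forall v\in\mathcal U_h. \tag{4.3}$$

These equations are uncoupled. To estimate their errors we need one lemma for the time derivative and one for the pressure. In this subsection, $\mathcal N$ is taken with $\sigma=0$.

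**Lemma 4.2.** *Let $\chi\in\mathcal Z$. Then $\|\Pi\chi\|_W\le C\kappa_h\|\chi\|_W$. Moreover, there is $\chi_h\in\mathcal U_h$ such that*

$$\|\chi_h\|_W\le C\kappa_h\|\chi\|_-,\qquad|D^-(\chi-\chi_h,v)|\le\|\chi\|_-\,\mathcal N(v)\quad\forall v\in\mathcal U_h.$$

*The same holds with $+$ in place of $-$.*

*Proof.* The operator $\Pi$ is the composition of $P_h$ with the $L^2$ projection in time. Hence $\|\Pi\chi\|_1\le\kappa_h\|\chi\|_1$. By (3.1), $\|\Pi\chi\|_\infty\le(k+1)\|\chi\|_\infty$.

Let $c^n$ be the minimizer in the definition of $|\chi_-^n|_n$. Let $L_n$ be the Legendre polynomial of degree $k$ on $I_n$ with $L_n(t^n)=1$. Put

$$\chi_h=\Pi\chi+\big(P_hc^n-(\Pi\chi)^n_-\big)L_n\qquad\text{on }I_n.$$

We have $|L_n|\le1$, $\|P_hc^n\|\le\|\chi\|_\infty+|\chi_-^n|_n$ and $\tau_n^{1/2}|P_hc^n|_a\le\kappa_h|\chi_-^n|_n$. Together with (3.1), these bounds give the estimate for $\chi_h$.

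Since $\chi-\chi_h$ is orthogonal to $\mathcal P_{k-1}[I_n;\mathbf U_h]$,

$$D^-(\chi-\chi_h,v)=-\sum_{n=1}^N\big(P_h(\chi^n_--c^n),[v]^n\big).$$

The Cauchy–Schwarz inequality finishes the proof, and time reversal gives the other sign. ∎

**Lemma 4.3.** *For $q\in\mathcal D$ there are $q_1\in L^2[0,T;L_0^2]$ and $w\in C[0,T;\mathbf U_h]$ with $w(0)=w(T)=0$ such that*

$$b\Big(v,\int_0^tq\Big)=b\Big(v,\int_0^tq_1\Big)+(w(t),v)\qquad\forall v\in\mathbf U_h,\ t\in[0,T],$$

*and*

$$\|q_1\|_0\le\|q-R_hq\|_*,\qquad\|w\|_\pm\le2\nu^{-1/2}\|q-R_hq\|_* .$$

*Proof.* Since $b$ vanishes on $\mathbf U_h\times Q_h$, we may replace $q$ by $q-R_hq$. Put $o_j=\max_{s,t\in K_j}\|\int_s^tq\|$, and let $q_1=\theta^{-1}\int_{K_j}q$ on $K_j$. Then $\|q_1\|_0\le\|q\|_*$.

The function $G(t)=\int_0^t(q-q_1)$ is the error of piecewise linear interpolation of a primitive of $q$. It vanishes at the endpoints of $K_j$ and satisfies $\|G\|\le o_j$ on $K_j$.

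Define $w(t)\in\mathbf U_h$ by $(w(t),v)=b(v,G(t))$ for $v\in\mathbf U_h$. Taking $v=w(t)$ gives $\|w\|^2\le\nu^{-1}\lambda_h\|G\|^2$. Since $\lambda_h\theta\le1$,

$$\Sigma:=\sum_j\max_{K_j}\|w\|^2\le\nu^{-1}\|q\|_*^2 .$$

We have $\|w\|_\infty^2\le\Sigma$ and $\|w\|_1^2\le\lambda_h\theta\,\Sigma\le\Sigma$. For the nodal terms, use

$$|w(t^n)|_n^2\le\min\{1,\lambda_h\tau_n\}\|w(t^n)\|^2.$$

Among the indices $n$ with $t^n\in K_j$, all but the first satisfy $I_n\subset K_j$. The sum of $\min\{1,\lambda_h\tau_n\}$ over these indices is therefore at most $1+\lambda_h\theta\le2$. Thus $\|w\|_-^2\le4\Sigma$, and in the same way $\|w\|_+^2\le4\Sigma$. ∎

**Theorem 4.4.** *For every admissible set, the solutions of (4.3) satisfy*

$$\|y-\hat y\|_-+\|\Pi y-\hat y\|_W\le C\kappa_h\mathcal E_y,\qquad\|\mu-\hat\mu\|_++\|\Pi\mu-\hat\mu\|_W\le C\kappa_h\mathcal E_\mu .$$

*Proof.* Let $p_1,w$ be given by Lemma 4.3 for $q=p$. By (2.1), the function $u=P_hy+w$ belongs to $H^1[0,T;\mathbf U_h]$. It satisfies $u(0)=P_hy_0$ and

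$$(u_t,v)+a(y,v)+b(v,p_1)=\langle f+g,v\rangle\qquad\forall v\in\mathbf U_h .$$

For $v\in\mathcal U_h$, integration by parts gives $D^-(u,v)=\int_0^T(u_t,v)dt+(y_0,v_+^0)$. Comparing with (4.3), we obtain

$$B(\hat y,v)=D^-(y+w,v)+\int_0^T\big(a(y,v)+b(v,p_1)\big)dt .$$

Fix $v_h\in\mathcal U_h$, and put $\eta=y-v_h$ and $E=\|\eta\|_-+\nu^{-1/2}\|p-R_hp\|_*$. Apply Lemma 4.2 to $\chi=\eta+w$, which satisfies $\|\chi\|_-\le2E$. Then $\xi=\hat y-v_h-\chi_h$ solves

$$B(\xi,v)=D^-(\chi-\chi_h,v)+\int_0^T\big(a(\eta-\chi_h,v)+b(v,p_1)\big)dt .$$

The right side is bounded by $C\kappa_hE\,\mathcal N(v)$. Lemma 3.2 with $\sigma=0$ gives $\|\xi\|_W\le C\kappa_hE$, and hence $\|\hat y-v_h\|_W\le C\kappa_hE$.

Now write $y-\hat y=\eta-(\hat y-v_h)$ and $\Pi y-\hat y=\Pi\eta-(\hat y-v_h)$. Use (4.1) and Lemma 4.2, and take the infimum over $v_h$. This proves the first estimate. The second is its time reversal, with (2.2) in place of (2.1). ∎

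### 4.2. Unconstrained controls: symmetric estimates for the optimality system

The differences between (4.3) and the discrete optimality system solve (3.5) with $\sigma=\alpha^{-1/2}$ and right sides of the form $\sigma(w_i,v)_0$. A direct use of Lemma 3.2 would cost a factor $\sigma^{1/2}$. We avoid this loss by localizing in time. Put

$$\delta_n=\min\{1,\sigma\tau_n\},\qquad s_n=\sum_{j<n}\delta_j .$$

**Lemma 4.5.** *There is $\gamma\in(0,1]$, depending only on $k$, with the following property. If $|\ell_i(v)|\le\sum_nM_n\mathcal N_n(v)$ for $i=1,2$ and all $v\in\mathcal U_h$, then the solution of (3.5) satisfies*

$$\sup_{I_m}\big(\|\xi\|+\|\zeta\|\big)\le C\Big(\sum_{n=1}^Ne^{-2\gamma|s_n-s_m|}M_n^2\Big)^{1/2},\qquad m=1,\dots,N .$$

*Proof.* Fix $m$ and $\gamma\in(0,1]$. Let $\omega$ be the step function equal to $\omega_n=e^{-\gamma|s_n-s_m|}$ on $I_n$, and put $M_\omega^2=\sum_n\omega_n^2M_n^2$. Since $s_{n+1}-s_n=\delta_n\le1$,

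$$|\omega_{n+1}-\omega_n|\le2\gamma\delta_n\min\{\omega_n,\omega_{n+1}\}. \tag{4.4}$$

By (3.1), $\delta_n^{1/2}\|v_-^n\|\le(k+1)\mathcal N_n(v)$. Since $v_+^n=v_-^n+[v]^n$, it follows that

$$\delta_n^{1/2}\big(\|v_-^n\|+\|v_+^n\|\big)\le C\mathcal N_n(v). \tag{4.5}$$

Only the interval to the left of $t^n$ is used here, so no condition on ratios of time steps arises.

For $1\le n<N$ we have $[\omega v]^n=\omega_{n+1}[v]^n+(\omega_{n+1}-\omega_n)v_-^n$. Thus (4.4) and (4.5) give $\mathcal N_n(\omega v)\le C\omega_n(\mathcal N_{n-1}(v)+\mathcal N_n(v))$, where $\mathcal N_0=0$. Consequently,

$$|\ell_i(\omega v)|\le CM_\omega\,\mathcal N(v).$$

The commutator of $B$ with $\omega$ is

$$\mathcal K(u,v):=B(\omega u,v)-B(u,\omega v)=\sum_{n=1}^{N-1}(\omega_{n+1}-\omega_n)(u_-^n,v_+^n).$$

Again by (4.4) and (4.5),

$$|\mathcal K(u,v)|\le C\gamma\min\{\mathcal N(\omega u)\mathcal N(v),\ \mathcal N(u)\mathcal N(\omega v)\}.$$

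The pair $(\omega\xi,\omega\zeta)$ solves (3.5) with right sides $\ell_1(\omega v)+\mathcal K(\xi,v)$ and $\ell_2(\omega v)-\mathcal K(v,\zeta)$. Lemma 3.2 yields

$$\mathcal N(\omega\xi)+\mathcal N(\omega\zeta)+\|\omega\xi\|_\infty+\|\omega\zeta\|_\infty\le CM_\omega+C\gamma\big(\mathcal N(\omega\xi)+\mathcal N(\omega\zeta)\big),$$

with $C$ independent of $\gamma$. Choose $\gamma$ so that $C\gamma\le1/2$. Since $\omega=1$ on $I_m$, the claim follows. ∎

**Lemma 4.6.** *Let $\sigma>0$ and $\ell_i(v)=\sigma(w_i,v)_0$ with $w_1,w_2\in\mathcal U_h$. Then the solution of (3.5) satisfies*

$$\|\xi\|_W+\|\zeta\|_W\le C\big(\|w_1\|_W+\|w_2\|_W\big).$$

*Proof.* Test the two equations with $A_h\zeta$ and $-A_h\xi$, respectively. Since $B(\xi,A_h\zeta)=B(A_h\xi,\zeta)$, addition and division by $\sigma$ give

$$\|\xi\|_1^2+\|\zeta\|_1^2=\int_0^T\big(a(w_1,\zeta)-a(w_2,\xi)\big)dt .$$

Hence $\|\xi\|_1^2+\|\zeta\|_1^2\le\|w_1\|_1^2+\|w_2\|_1^2$.

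For the maximum norm, call $I_n$ *short* if $\sigma\tau_n\le1$, and *long* otherwise. Write $w_i=w_i^S+w_i^L$, where the two parts are supported on the short and on the long intervals. The pair $(\xi+w_2^L,\ \zeta-w_1^L)$ solves (3.5) with right sides

$$\tilde\ell_1(v)=\sigma(w_1^S,v)_0+D^-(w_2^L,v)+\int_0^Ta(w_2^L,v)dt,$$

$$\tilde\ell_2(v)=\sigma(w_2^S,v)_0-D^+(w_1^L,v)-\int_0^Ta(w_1^L,v)dt .$$

On a short interval,

$$\sigma\int_{I_n}|(w_i,v)|dt\le\delta_n^{1/2}\|w_i\|_\infty\mathcal N_n(v).$$

On a long interval we have $\delta_n=1$, and an inverse estimate in time gives

$$\int_{I_n}\|v_t\|dt\le C\Big(\tau_n^{-1}\int_{I_n}\|v\|^2dt\Big)^{1/2}\le C\mathcal N_n(v).$$

The $n$-th summand of $D^\pm(w_i^L,v)$ is therefore at most $C\delta_n^{1/2}\|w_i\|_\infty\mathcal N_n(v)$. Thus Lemma 4.5 applies with

$$M_n^2=C\sum_{i=1}^2\Big(\delta_n\|w_i\|_\infty^2+\int_{I_n}|w_i|_a^2dt\Big).$$

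The intervals $(s_n,s_n+\delta_n)$ are disjoint and have length at most one. Hence

$$\sum_n\delta_ne^{-2\gamma|s_n-s_m|}\le e^2\int_{\mathbb R}e^{-2\gamma|s|}ds=e^2/\gamma .$$

It follows that $\|\xi+w_2^L\|_\infty+\|\zeta-w_1^L\|_\infty\le C(\|w_1\|_W+\|w_2\|_W)$, which completes the proof. ∎

We can now prove the main result.

**Theorem 4.7.** *Let $\Omega$ be a bounded Lipschitz domain, let $y_0\in\mathbf W$, $f\in L^2[0,T;\mathbf H^{-1}]$ and $y_d\in L^2[0,T;\mathbf L^2]$, and let the controls be unconstrained. For every $\alpha>0$, every pair $\mathbf Y_h,Q_h$ with $\mathbf U_h\ne\{0\}$, and every time partition,*

$$\|y-y_h\|_-+\alpha^{-1/2}\|\mu-\mu_h\|_+\le C\kappa_h\big(\mathcal E_y+\alpha^{-1/2}\mathcal E_\mu\big), \tag{4.6}$$

*where $C$ depends only on $k$. The second term on the left equals $\alpha^{1/2}\|g-g_h\|_+$.*

*Proof.* Put $\sigma=\alpha^{-1/2}$, $\xi=y_h-\hat y$ and $\zeta=\sigma(\mu_h-\hat\mu)$. Subtract (4.3) from (3.3) and (3.4), using $g=-\sigma^2\mu$ and $g_h=-\sigma^2\mu_h$. The result is (3.5) with $\ell_i(v)=\sigma(w_i,v)_0$, where

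$$w_1=\sigma(\Pi\mu-\hat\mu),\qquad w_2=\hat y-\Pi y .$$

Lemma 4.6 and Theorem 4.4 give $\|\xi\|_W+\|\zeta\|_W\le C\kappa_h(\mathcal E_y+\sigma\mathcal E_\mu)$. The triangle inequality, (4.1) and Theorem 4.4 then give (4.6). ∎

**Remark 4.8.** (1) If $\alpha\le1$ and the pressures are square integrable, then (4.2) and (4.6) imply

$$\|y-y_h\|_W+\|\mu-\mu_h\|_W\le C\kappa_h\alpha^{-1/2}\Big(\|e_p\|_W+\|r_p\|_W+\nu^{-1/2}\big(\|p-q_h\|_0+\|\phi-\tilde q_h\|_0\big)\Big). \tag{4.7}$$

This is [3, Theorem 4.8] with $\alpha^{-1/2}$ in place of $\alpha^{-3/2}$. The bound (4.6) is stronger than (4.7), since its constant has no power of $\alpha$ and $\alpha^{-1/2}\mu=-\alpha^{1/2}g$.

(2) If $\mathbf U_h\subset\mathbf V$, one can take $q_1=0$ and $w=0$ in Lemma 4.3. The pressure terms may then be omitted from $\mathcal E_y$ and $\mathcal E_\mu$.

We next show that the right side of (4.6) tends to zero for rough data. In the remainder of the paper, constants may also depend on $\Omega$, $\nu$, $T$ and the constants in the assumptions. They never depend on $\alpha$.

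**Proposition 4.9.** *Assume (A1)–(A3). For fixed $\alpha$, fixed $\mathcal A_{ad}$ and fixed data as in Section 2.2, $\mathcal E_y+\mathcal E_\mu\to0$ as $h,\tau\to0$, with no relation between $h$ and $\tau$.*

*Proof.* For a partition of $[0,T]$ into intervals $K$, let $\pi v$ denote the piecewise mean of $v\in X$. On each $K$,

$$\sup_K\|v-\pi v\|^2\le\frac1{|K|}\int_K\|v-\pi v\|^2dt+2\int_K|\langle v_t,v-\pi v\rangle|dt\le3\|v_t\|_{L^2[K;\mathbf V^*]}\|v-\pi v\|_{L^2[K;\mathbf V]} .$$

Here we used $\|v-\pi v\|_{L^2[K;\mathbf V^*]}\le|K|\,\|v_t\|_{L^2[K;\mathbf V^*]}$. Summation gives

$$\sum_K\sup_K\|v-\pi v\|^2\le C\|v\|_X\|v-\pi v\|_1\longrightarrow0\qquad\text{as }\max|K|\to0. \tag{4.8}$$

For the partition $\{I_n\}$, the splitting $v-P_h\pi v=(v-P_hv)+P_h(v-\pi v)$ yields

$$\|v-P_h\pi v\|_\pm\le\|v-P_hv\|_W+\kappa_h\|v-\pi v\|_1+\Big(2\sum_n\sup_{I_n}\|v-\pi v\|^2\Big)^{1/2}. \tag{4.9}$$

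By (A3) and Remark 3.1, $P_h$ converges strongly to the identity on $\mathbf V$ and on $\mathbf W$. The first term in (4.9) thus tends to zero, by dominated convergence and compactness of $v([0,T])$ in $\mathbf W$. The other two terms tend to zero by (4.8). This settles the velocity terms.

For the pressure we use the Bogovskiĭ operator. On a bounded Lipschitz domain there is a bounded linear map $\mathcal B:L_0^2\to\mathbf H_0^1$ with $\operatorname{div}\mathcal B\psi=\psi$ and $\|\mathcal B\psi\|\le C\|\psi\|_{(H^1)^*}$; see [8]. Define $\mathcal S:\mathbf H^{-1}\to L_0^2$ by $(\mathcal SF,\psi)=-\langle F,\mathcal B\psi\rangle$.

Let $F\in\mathbf L^2$ and $\psi=(I-R_h)\mathcal SF$. By (A1) and duality, $\|\psi\|_{(H^1)^*}\le Ch\|\psi\|$. Since $\|\psi\|^2=-(F,\mathcal B\psi)$, we obtain

$$\|(I-R_h)\mathcal SF\|\le Ch\|F\|.$$

Testing (2.1) with functions in the range of $\mathcal B$ shows that

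$$\int_s^tp=\int_s^tp_0-\mathcal S\big(y(t)-y(s)\big),\qquad p_0=\mathcal S(f+g+\nu\Delta y)\in L^2[0,T;L_0^2].$$

With $\pi$ now taken on the partition $\{K_j\}$, it follows that

$$\|p-R_hp\|_*\le\|p_0-R_hp_0\|_0+Ch\theta^{-1/2}\Big(\sum_j\sup_{K_j}\|y-\pi y\|^2\Big)^{1/2}.$$

The first term tends to zero by (A1) and density. By (A2), $h\theta^{-1/2}\le C$. By (A3), $\lambda_h\to\infty$, so $\theta\to0$ and (4.8) applies to the second term. The argument for $\phi$ is the same. ∎

For a rate in terms of the data we add the usual regularity hypothesis.

- **(A4)** The stationary Stokes problem with right side in $\mathbf L^2$ is $\mathbf H^2\times H^1$ regular, and $\inf_{v_h\in\mathbf U_h}|v-v_h|_a\le Ch\|v\|_{\mathbf H^2}$ for $v\in\mathbf V\cap\mathbf H^2$.

**Proposition 4.10.** *Assume (A1)–(A4), let the controls be unconstrained, and let $y_d\in X$. Then, with $C$ independent of $\alpha$, $h$ and the time partition,*

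$$\|y-y_h\|_0+\alpha^{1/2}\|g-g_h\|_0\le C(h+\tau^{1/2})\big(\|y_0\|+\|f\|_{L^2[0,T;\mathbf H^{-1}]}+\|y_d\|_X\big).$$

*Proof.* Put $\varepsilon=h+\tau^{1/2}$, $\sigma=\alpha^{-1/2}$, $z=\sigma\mu$ and $z_h=\sigma\mu_h$. Let $A:\mathbf V\to\mathbf V^*$ be the operator induced by $a$.

*Step 1: the dual problem.* Let $\|F_1\|_0^2+\|F_2\|_0^2\le1$. Let $u$ and $\psi$ be the optimal state and $\sigma$ times the adjoint for the data $(y_0,f,y_d)=(0,F_1,-F_2/\sigma)$. Then

$$u_t+Au+\sigma\psi=F_1,\qquad-\psi_t+A\psi-\sigma u=F_2,\qquad u(0)=\psi(T)=0 .$$

Testing with $\psi$ and $-u$ gives $\sigma^2(\|u\|_0^2+\|\psi\|_0^2)\le1$. Thus $u$ and $\psi$ solve Stokes problems whose right sides have norm at most $2$ in $L^2[0,T;\mathbf L^2]$. By (A4), they are bounded in

$$L^2[0,T;\mathbf H^2]\cap H^1[0,T;\mathbf L^2]\cap L^\infty[0,T;\mathbf V],$$

and their pressures are bounded in $L^2[0,T;H^1]$, uniformly in $\sigma$.

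For $v=u$ and $v=\psi$ we therefore have

$$\|v-P_hv\|_W\le Ch,\qquad\sum_n\sup_{I_n}\|v-\pi v\|^2\le\tau\|v_t\|_0^2,\qquad\|v-\pi v\|_1^2\le\nu\|\Delta(v-\pi v)\|_0\|v-\pi v\|_0\le C\tau .$$

By (4.9), (A1) and Theorem 4.7, the corresponding discrete solution $(u_h,\psi_h)$ satisfies $\|\psi-\psi_h\|_W\le C\varepsilon$.

*Step 2: zero target.* Suppose $y_d=0$. Test the equations for $(y,z)$ with $(\psi,u)$, and those for $(u,\psi)$ with $(z,y)$. This gives

$$(F_1,z)_0+(F_2,y)_0=(y_0,\psi(0))+\int_0^T\langle f,\psi\rangle dt .$$

The same identity holds for $y_h,z_h,\psi_h$, with $\psi^0_{h+}$ in place of $\psi(0)$. Subtracting and taking the supremum over $F_1,F_2$ proves the proposition for $y_d=0$.

As $\alpha\to\infty$, both optimal controls tend to zero. The same bound therefore holds for the error of the uncontrolled scheme.

*Step 3: general target.* Choose $f_d$ with $f_d|_{\mathbf V}=(y_d)_t+Ay_d$ and $\|f_d\|_{L^2[0,T;\mathbf H^{-1}]}\le C\|y_d\|_X$. For the data $(y_d(0),f_d,y_d)$, the optimal pair is $(y_d,0)$ and $\hat y$ is the uncontrolled discrete state. Comparison with the zero control and Step 2 give, for these data,

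$$\|y_h-y_d\|_0^2+\alpha\|g_h\|_0^2\le\|\hat y-y_d\|_0^2\le C\varepsilon^2\|y_d\|_X^2 .$$

By linearity, it remains to apply Step 2 to the data $(y_0-y_d(0),f-f_d,0)$. ∎

The rough-data rate in [3, Proposition 4.10] assumes $p\in L^2[0,T;L_0^2]$ and $\tau\le Ch^2$, and its constant depends on $\alpha$. Proposition 4.10 has none of these restrictions, but it asks for $y_d\in X$. A uniform rate needs some regularity of the target, because $y_h\to\Pi y_d$ as $\alpha\to0$.

### 4.3. Control constraints: the variational discretization

Combining Theorem 4.4 with the monotonicity argument of [12] gives an energy norm estimate under constraints.

**Theorem 4.11.** *Let $\mathcal A_{ad}$ be nonempty, closed and convex, and let $\alpha\le1$. With $\mathcal E=\mathcal E_y+\alpha^{-1/2}\mathcal E_\mu$ and $C$ depending only on $k$, $\nu$ and $c_\Omega$,*

$$\|y-y_h\|_-\le C\kappa_h\alpha^{-1/4}\mathcal E,\qquad\|\mu-\mu_h\|_++\|y-y_h\|_0+\alpha^{1/2}\|g-g_h\|_0\le C\kappa_h\mathcal E .$$

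*Proof.* Put $\xi=y_h-\hat y$, $\zeta=\mu_h-\hat\mu$ and $u=g_h-g$. Then

$$B(\xi,v)=(u,v)_0,\qquad B(v,\zeta)=(y_h-y,v)_0\qquad\forall v\in\mathcal U_h .$$

Adding the two variational inequalities gives

$$\alpha\|u\|_0^2\le(\mu-\hat\mu,u)_0-B(\xi,\zeta)=(\mu-\hat\mu,u)_0+(y-\hat y,\xi)_0-\|\xi\|_0^2 .$$

By Young's inequality, Poincaré's inequality and Theorem 4.4,

$$\|\xi\|_0^2+\alpha\|u\|_0^2\le\|y-\hat y\|_0^2+\alpha^{-1}\|\mu-\hat\mu\|_0^2\le C\kappa_h^2\mathcal E^2 .$$

This proves the $L^2$ bounds. Lemma 3.2 with $\sigma=0$ then gives $\|\zeta\|_W\le C\|y-y_h\|_0\le C\kappa_h\mathcal E$.

Finally, take $\sigma=\alpha^{-1/2}$. The pair $(\xi,0)$ solves (3.5) with $\ell_1(v)=(u,v)_0$ and $\ell_2(v)=-\sigma(\xi,v)_0$. Lemma 3.2 yields

$$\|\xi\|_W\le C\big(\sigma^{-1/2}\|u\|_0+\sigma^{1/2}\|\xi\|_0\big)\le C\kappa_h\alpha^{-1/4}\mathcal E .$$

We conclude by (4.1) and Theorem 4.4. ∎

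### 4.4. Examples

The following examples show that the dependence on $\kappa_h$ and the powers of $\alpha$ cannot be improved. In each of them $p=\phi=0$.

**Example 1 (the factor $\kappa_h$).** Let $\nu T\ge c_\Omega^2$, and fix the spaces and the partition. Suppose that (4.6) holds for all $\alpha$ and all data with a constant $\Lambda$ in place of $C\kappa_h$. We show that $\Lambda\ge(\kappa_h-1)/\sqrt3$.

For $\psi\in\mathbf V$, take $y_0=y_d=\psi$ and $f=-\nu\Delta\psi$. Then $y=\psi$ and $\mu=0$. Every element of $\mathcal U_h$ is the discrete state of some control, so $y_h\to\Pi y_d=P_h\psi$ as $\alpha\to0$.

For $v\in\mathbf U_h$,

$$\|\psi-v\|_-^2\le\|\psi-v\|^2+2T|\psi-v|_a^2\le3T|\psi-v|_a^2 .$$

Hence $|\psi-P_h\psi|_a\le\sqrt3\,\Lambda|\psi-v|_a$. The norm of $I-P_h$ on $\mathbf V+\mathbf U_h$ is thus at most $\sqrt3\,\Lambda$, which proves the claim.

**Example 2 (the weight $\alpha^{-1/2}$).** Fix $\psi\in\mathbf V\cap C_c^\infty(\Omega)^d$ with $P_h\psi\neq0$. Take a uniform partition with $\tau\le1/\lambda_h$, and set $\alpha=\tau^2$ and $\sigma=1/\tau$.

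Let $\varphi_0$ be a polynomial orthogonal to $\mathcal P_k$ on $(0,1)$, with $\varphi_0(0)=1$ and $\varphi_0(1)=0$. Put $\varphi(t)=\varphi_0(t/\tau)$ on $[0,\tau]$ and $\varphi=0$ afterwards. For the data

$$y_0=0,\qquad f=\sigma\varphi\psi,\qquad y_d=\sigma^{-1}(\varphi'\psi+\nu\varphi\Delta\psi),$$

the unconstrained solution is $y=0$, $\mu=\alpha^{1/2}\varphi\psi$. Thus $\mathcal E_y=0$, $e_p=0$ and $\mathcal E_\mu\le\|r_p\|_W\le C_\psi\alpha^{1/2}$.

By the orthogonality of $\varphi_0$, the functions $y_h$ and $z_h=\sigma\mu_h$ satisfy

$$B(y_h,v)+\sigma(z_h,v)_0=0,\qquad B(v,z_h)-\sigma(y_h,v)_0=(\psi,v_+^0).$$

Since $\lambda_h\tau\le1$, we have $|B(u,v)|+|B(v,u)|\le C\|u\|_\infty\|v\|_\infty$ for $u,v\in\mathcal U_h$ with $v$ supported on a single interval.

Testing the first equation with $z_h\mathbf 1_{I_n}$ and using (3.1) gives $\|z_h\|_\infty\le C\|y_h\|_\infty$. Testing the second with $P_h\psi\,\mathbf 1_{I_1}$ then gives $\|P_h\psi\|\le C\|y_h\|_\infty$. Therefore

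$$\|y-y_h\|_W\ge c_\psi\|P_h\psi\|\,\alpha^{-1/2}\|r_p\|_W\ge c_\psi\|P_h\psi\|\,\alpha^{-1/2}\mathcal E_\mu ,$$

with $c_\psi>0$ independent of $\alpha$. Let $\tau\to0$. This shows that the exponent $1/2$ can be lowered neither on the right of (4.6) nor in (4.7).

**Example 3 (the factor $\alpha^{-1/4}$).** Assume (A1)–(A3). Fix a time partition and $0\ne\psi\in\mathbf V$. Let $h\to0$ and $\alpha=\lambda_h^{-2}$. Constants in this example may depend on $\psi$ and on the partition.

Let $\varphi$ vanish on $[0,t^{N-1}]$. On $I_N$, let it be a polynomial orthogonal to $\mathcal P_k$ with $\varphi(t^{N-1})=0$ and $\varphi(T)=1$. Take

$$y_0=0,\qquad y_d=\varphi\psi,\qquad f=(y_d)_t-\nu\Delta y_d .$$

If $0\in\mathcal A_{ad}$, then $y=y_d$ and $g=\mu=0$, so $\mathcal E\le C$.

Here $B(\hat y,v)=(\psi,v_-^N)$, so $\|\hat y\|_W\le C$ by Lemma 3.2. Testing with the time-independent function $A_h^{-1}P_h\psi$ and using (3.1), we obtain

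$$\frac{\|P_h\psi\|^4}{|P_h\psi|_a^2}\le(\psi,A_h^{-1}P_h\psi)\le C\|\hat y\|_0 .$$

Thus $m:=\|\hat y\|_0\ge c>0$ for small $h$.

Let $\chi$ be a time-independent eigenfunction of $A_h$ for $\lambda_h$, with $\|\chi\|_0=m$ and $(\chi,\hat y)_0\ge0$. Define $g_*\in\mathcal U_h$ by $(g_*,v)_0=B(\hat y+\chi,v)$ for all $v\in\mathcal U_h$. Then $\|g_*\|_0\le C\lambda_hm$. Choose $\mathcal A_{ad}=\mathbb Rg_*$.

The control $sg_*$ has the discrete state $\hat y+s(\hat y+\chi)$. Since $y_d$ is orthogonal to $\mathcal U_h$, the optimal coefficient is

$$s=-\frac{(\hat y,\hat y+\chi)_0}{\|\hat y+\chi\|_0^2+\alpha\|g_*\|_0^2}\in[-1,-c].$$

Consequently,

$$\|y-y_h\|_W\ge|s|\,\|\chi\|_1-\|\hat y\|_1-\|y\|_1\ge c\lambda_h^{1/2}-C=c\,\alpha^{-1/4}-C .$$

Since $\kappa_h\mathcal E\le C$, the exponent in Theorem 4.11 is sharp in the class of closed convex admissible sets.
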